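# Decentralized SGD over Sporadic Networks: Tight Topology Dependence without a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for decentralized SGD (D-SGD) over random or time-varying networks are usually stated through a spectral gap, and they become vacuous when the network is large or has a weak cut. The finer analyses available so far use a fixed mixing matrix. We determine the worst-case risk of D-SGD on smooth convex losses with a common minimizer, within a factor of 4, for *every* communication schedule that does not depend on the data. We then evaluate this risk in the sporadic model of Zehtabi et al. (2025), where each link and each gradient computation has its own indicator variable. For stationary networks, matching upper and lower bounds show that gradient noise is governed by the whole spectrum of the expected graph, while data heterogeneity is governed by its gap. With a common loss, on any time-varying network that is connected in expectation by links of constant weight, the last iterate of *every one* of the $m$ clients has error $\tilde O((mK)^{-1/2}+K^{-3/5})$ after $K$ iterations. The exponent $3/5$ cannot be improved for D-SGD. For non-convex losses, we extend the recent full-spectrum rate from fixed to random time-varying networks.

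## 1 Introduction

In D-SGD, clients alternate between stochastic gradient steps and averaging with their neighbors (Lian et al., 2017). Real links fail, or are switched off to save bandwidth, so the mixing matrix is random and its law changes over time. The theory for this setting describes the network by one number, the expected spectral gap $p$ (Koloskova et al., 2020; Zehtabi et al., 2025).

This description is often pessimistic. On a ring of $m$ clients, it certifies no benefit over training alone until $K\gg m^4$. A single unreliable bridge sends $p$ to zero, however well connected the two sides are. Vogels et al. (2023) and Takezawa et al. (2026) obtained sharper bounds by using all the eigenvalues of a fixed mixing matrix.

**Motivation and key challenges.** Two obstacles stand between those results and changing networks. (i) Mixing matrices from different iterations do not commute, so there is no common eigenbasis in which to follow the noise. (ii) Without a gap, the clients need not stay close to their average, so D-SGD cannot be treated as a perturbation of centralized SGD. We study the following question:

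> *Which property of a random, time-varying network determines the error of decentralized SGD?*

**Contributions.** We start from an idea of Zehtabi et al. (2025). They give every link and every gradient computation its own indicator, which splits the second moment of the mixing matrix into a squared mean and one variance term per link. They use the split to define a spectral gap, and do not study tightness. We apply it to the resolvent of the expected graph, where small link probabilities cancel against effective resistances.

- *A tight bound for every schedule.* One explicit quantity determines the worst-case convex risk within a factor of 4 (Theorem 4.9). Connectivity, symmetry and independence over time are not needed.
- *A closed form for sporadic networks.* We express this quantity through the expected Laplacian, with constants independent of the link probabilities (Proposition 4.8). We also find the tight cost of heterogeneous data (Theorem 4.10).
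- *A guarantee for each client's last iterate.* We bound it without a spectral gap (Theorem 4.11), which gives a $K^{-3/5}$ rate on all connected networks (Corollary 5.1). Averaging over clients and time does not improve this exponent (Theorem 4.12).
- *Non-convex losses.* We prove a full-spectrum rate for random time-varying networks (Theorem 4.13).

## 2 Related Works

Table 1 compares the closest analyses of D-SGD, to the best of our knowledge.

| Paper | Random, time-varying links | Sporadic gradients | Uses more than the gap | Matching convex lower bound on every schedule |
|---|:-:|:-:|:-:|:-:|
| Koloskova et al. (2020) | ✓ | | | |
| Zehtabi et al. (2025) | ✓ | ✓ | | |
| Vogels et al. (2023) | | | ✓ | |
| Takezawa et al. (2026) | | | ✓ | |
| **This paper** | ✓ | ✓ | ✓ | ✓ |

*Table 1: Scope of the convergence theorems in representative works.*

**Topology beyond the gap.** Neglia et al. (2020) observed that the gap predicts training poorly. Vogels et al. (2023) introduced an effective number of neighbors and analyzed strongly convex losses in a norm built from a fixed gossip matrix. Our Definition 4.6 and Lemma 4.7 build on these two ideas. Takezawa et al. (2026) replace $(1-p)/p$ in the noise term by $\frac1m\sum_{j\ge2}\rho_j/(1-\rho_j)$, where the $\rho_j$ are the squared eigenvalues of the mixing matrix. This sum still diverges as the gap closes. Versini et al. (2026) expand the stationary error for small steps. Glasgow et al. (2022) proved a tight lower bound for local SGD with a piecewise quadratic loss, which we reuse in Theorem 4.12.

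**Random averaging.** Randomized gossip was analyzed by Boyd et al. (2006), and covariance recursions under link failures by Patterson et al. (2010). For linear consensus with i.i.d. symmetric matrices, Vizuete et al. (2021) bound the total steady-state noise through the spectra of the first two moments. Proposition 4.8(a) is a finite-time version for changing laws, and its induction step is a majorization argument of the kind in Bapat and Sunder (1985). Proposition 4.8(b) rests on a matrix inequality, so it also locates the noise within the network. Proposition 4.8(c) uses Nash's classical method; see Elboim et al. (2025) for similar estimates for edge averaging. Our last-iterate proof uses the backward weights of Touri and Nedić (2014) and the suffix argument of Shamir and Zhang (2013).

## 3 Decentralized SGD over Sporadic Networks

Notation is collected in Appendix A.

### 3.1 D-SGD with Sporadicity

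Client $i\in\{1,\dots,m\}$ has a loss $F_i$, and the goal is to minimize $F=\frac1m\sum_iF_i$. All clients start at $\theta^{(0)}$. In iteration $k$ they compute

$$
y_i=\theta_i^{(k)}-\alpha\frac{v_i^{(k)}}{d_i^{(k)}}\big(\nabla F_i(\theta_i^{(k)})+\epsilon_i^{(k)}\big),\qquad
\theta_i^{(k+1)}=y_i+\sum_jr_{ij}\hat v_{ij}^{(k)}(y_j-y_i).
$$

Here $\epsilon_i^{(k)}$ is gradient noise and $r_{ij}=r_{ji}\ge0$ is a link weight. The indicator $v_i^{(k)}$, with mean $d_i^{(k)}$, records whether client $i$ computes a gradient. The indicator $\hat v_{ij}^{(k)}=\hat v_{ji}^{(k)}$, with mean $b_{ij}^{(k)}$, records whether link $\{i,j\}$ is used.

### 3.2 Key Takeaways from the Model

**Relation to earlier models.** The indicators are those of Zehtabi et al. (2025). Our update differs from theirs in two ways. We mix after the gradient step, as in Koloskova et al. (2020), and we divide by $d_i^{(k)}$ to keep the step unbiased.

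**Special cases.** With $d_i^{(k)}=1$ this is standard D-SGD. Suitable link indicators give fixed graphs, link failures, pairwise gossip, random matchings and local SGD.

### 3.3 Matrix Form of the Updates

Let $\Theta_k,\nabla_k,\Xi_k$ have rows $\theta_i^{(k)},\nabla F_i(\theta_i^{(k)}),\epsilon_i^{(k)}$, and let $V_k=\operatorname{diag}(v_i^{(k)}/d_i^{(k)})$. Then

$$
\Theta_{k+1}=P_k\big(\Theta_k-\alpha V_k(\nabla_k+\Xi_k)\big),\tag{1}
$$

$$
P_k=I-\sum_e\hat v_e^{(k)}r_eu_eu_e^\top,\qquad u_{\{i,j\}}=e_i-e_j.\tag{2}
$$

We call $(P_k)$ the *schedule*, and we also allow schedules that are not of the form (2). Write $\Phi_{t,k}=P_{t-1}\cdots P_k$ and $L_k=I-\mathbb EP_k$.

If the link indicators are pairwise uncorrelated, expanding (2) around its mean gives, for every fixed matrix $X$,

$$
\mathbb E[P_kXP_k]=(I-L_k)X(I-L_k)+\sum_eb_e^{(k)}(1-b_e^{(k)})\,r_e^2\,(u_e^\top Xu_e)\,u_eu_e^\top.\tag{3}
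$$

The case $X=I$ is Lemma D.4(b) of Zehtabi et al. (2025).

## 4 Convergence Analysis

### 4.1 Definitions and Assumptions

**Assumption 4.1 (Convex losses).** Each $F_i$ is convex and $\beta$-smooth. A minimizer $\theta^\star$ of $F$ satisfies $\|\theta^{(0)}-\theta^\star\|\le D$ and $\frac1m\sum_i\|\nabla F_i(\theta^\star)\|^2\le\delta^2$.

**Assumption 4.2 (Non-convex losses).** Each $F_i$ is $\beta$-smooth, $F$ is bounded below, and $\|\nabla F_i(\theta)-\nabla F(\theta)\|\le\delta$ for all $i,\theta$.

**Assumption 4.3 (Random variables).**

- (a) Each $P_k$ is doubly stochastic.
- (b) The $v_i^{(k)}$ are Bernoulli variables with deterministic means $d_i^{(k)}\ge d_{\min}>0$.
- (c) The noise $\epsilon_i^{(k)}$ is a function of $\theta_i^{(k)}$ and a fresh sample. At every point it has mean zero and second moment at most $\sigma^2$.
- (d) The samples, the $v_i^{(k)}$, and the schedule taken as a whole are mutually independent.

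Assumption 4.3 holds throughout, as does the convention

$$
0<\alpha\le\frac{d_{\min}}{2\beta},\qquad a:=2\alpha\beta\in(0,1].
$$

**Definition 4.4 (Schedules).** A schedule is *sporadic* if the $P_k$ are symmetric and independent, with arbitrary laws. A sporadic schedule is *stationary* if these laws coincide, and *lazy* if all diagonal entries are at least $1/2$. It has *uncorrelated links* if it has the form (2) with pairwise uncorrelated indicators and $\sum_{e\ni i}r_e\le1/2$ for all $i$.

For a sporadic schedule, let $1=\rho_{k,1}\ge\dots\ge\rho_{k,m}$ be the eigenvalues of $\mathbb EP_k^2$. Put $\rho_j=\sup_k\rho_{k,j}$ and $p=1-\rho_2$. In the stationary case, let $0=\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $L=L_k$, and define the resolvent

$$
G=\alpha\beta(\alpha\beta I+L)^{-1}=a(aI+2L)^{-1}.
$$

Laziness gives $0\preceq P_k\preceq I$, and hence $\mathbb EP_k^2\preceq I-L_k$. For a stationary lazy schedule, therefore, $\rho_j\le1-\lambda_j$.

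**Definition 4.5 (Risk).** Let $B_i(\theta)=F_i(\theta)-F_i(\theta^\star)-\langle\nabla F_i(\theta^\star),\theta-\theta^\star\rangle$. The risk and the consensus error are

$$
\mathcal R=\frac1{mK}\sum_{k<K}\sum_i\mathbb EB_i(\theta_i^{(k)}),\qquad
\mathcal C=\frac1{mK}\sum_{k<K}\mathbb E\|(I-J)\Theta_k\|^2 .
$$

Let $\mathcal R^{\rm wc}$ be the supremum of $\mathcal R$ over all dimensions, losses and noises allowed by Assumptions 4.1 and 4.3. The step size, the law of the schedule and the $d_i^{(k)}$ are held fixed.

When all clients have the same loss, $\mathcal R$ is the mean excess loss of the models they actually hold. In general it is the Lagrangian gap of the consensus problem.

**Definition 4.6 (Noise exposure).** The exposure of client $j$ at time $t$, and the mean exposure, are

$$
\Gamma_{t,j}=a\sum_{k<t}(1-a)^{t-k-1}\sum_i\frac{\mathbb E[(\Phi_{t,k})_{ji}^2]}{d_i^{(k)}},\qquad
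\Gamma=\frac1{mK}\sum_{t<K}\sum_j\Gamma_{t,j}.
$$

When $d_{\min}=1$, one can read $1/\Gamma$ as the number of clients over which noise spreads in about $1/a$ iterations.

### 4.2 One-Step Error in a Look-Ahead Norm

We measure errors in a norm that discounts whatever the coming mixing steps will remove. Fix a vector $\pi_K\ge0$ and a terminal matrix $M_K\in\{0,\operatorname{diag}(\pi_K)\}$. Define backward in time

$$
\pi_k=P_k^\top\pi_{k+1},\quad W_k=\operatorname{diag}(\pi_k),\quad N_k=P_k^\top M_{k+1}P_k,\quad M_k=aW_k+(1-a)N_k.\tag{4}
$$

These matrices appear only in the analysis. If $\pi_K=\mathbf 1$, then $W_k=I$ for all $k$.

**Lemma 4.7 (One-step comparison).** (See Appendix B.1 for the proof.) *Let $U_{k+1}=P_k(U_k-\alpha V_kH_k)$, where $U_k,H_k$ are square-integrable and $\mathcal F_k$-measurable. Put $X_k=\Theta_k-U_k$ and $\Delta_k=\nabla_k-H_k$. Then*

$$
\mathbb E\|X_{k+1}\|_{M_{k+1}}^2\le\mathbb E\Big[\|X_k\|_{M_k}^2-2\alpha\langle\Delta_k,X_k\rangle_{W_k}+\frac\alpha\beta\|\Delta_k\|_{W_k}^2+\alpha^2\sigma^2\sum_i\frac{(N_k)_{ii}}{d_i^{(k)}}\Big].
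$$

This has the form of the usual inequality for centralized SGD, with a reduced noise term. No consensus error appears.

### 4.3 Noise Exposure of Sporadic Networks

**Proposition 4.8 (Exposure bounds).** (See Appendix B.2 for the proof.) *Consider a sporadic schedule.*

*(a) We have $\mathbb E\|\Phi_{t,k}\|^2\le\sum_j\prod_{s=k}^{t-1}\rho_{s,j}$. Consequently,*

$$
\Gamma\le\frac1{mKd_{\min}}\sum_{k<K}\sum_{j=1}^m\varphi(\rho_{k,j}),\qquad \varphi(\rho)=\frac{a\rho}{1-(1-a)\rho}\le\frac a{a+1-\rho}.
$$

*(b) Suppose the schedule is stationary and lazy, $d_i^{(k)}=d_i$, and $\alpha\beta K\ge2$. Let $\gamma=\frac1m\sum_iG_{ii}/d_i$. Then $\Gamma\ge\gamma/16$. If the $d_i$ are equal, or if the schedule has uncorrelated links, then also $\Gamma\le4\gamma$.*

*(c) Suppose the schedule is lazy and, for every $k$, the links with $\mathbb E(P_k)_{ij}\ge w>0$ form a connected graph on all clients. Then for all $t,j$,*

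$$
\Gamma_{t,j}\le\frac1{d_{\min}}\min\Big\{1,\ \frac1m+24\sqrt{\frac aw}\Big\}.
$$

Part (b) says that the random network behaves like its expected graph, however rarely its links are used. The reason is visible in (3). A rare link has a large relative variance, but its mean weight $b_er_e$ times its effective resistance is at most one.

### 4.4 Main Theorems and Discussions for Convex Case

**Theorem 4.9 (Tight risk on every schedule).** (See Appendix C.1 for the proof.) *Let Assumption 4.1 hold with $\delta=0$, and put*

$$
\mathcal B=\min\Big\{\beta D^2,\frac{D^2}{2\alpha K}\Big\}+\frac{\alpha\sigma^2}2\,\Gamma .
$$

*For every schedule and every $K\ge1$, we have $\mathcal B/4\le\mathcal R^{\rm wc}\le\mathcal B$. The lower bound already holds for a two-dimensional quadratic loss shared by all clients.*

**Effects of the sporadicity terms.** Whenever both bounds of Proposition 4.8(b) apply, the theorem reads

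$$
\mathcal R^{\rm wc}\asymp\frac{D^2}{\alpha K}+\frac{\alpha\sigma^2}m\sum_i\frac{G_{ii}}{d_i}.\tag{5}
$$

The noise of a client that rarely computes matters in proportion to $G_{ii}$, which measures how isolated that client is. The network may even be disconnected.

**Theorem 4.10 (Heterogeneous data).** (See Appendix C.2 for the proof.) *Let Assumption 4.1 hold, let $d_{\min}=1$, and let the schedule be sporadic with $p>0$. Then*

$$
\mathcal R+\frac{\beta p}{4(p+a)}\,\mathcal C\le\mathcal B+\frac{6\alpha^2\beta\delta^2}{p(p+a)}.
$$

*If the schedule is also stationary and lazy, $m\ge3$, and $K\ge2/\min\{\alpha\beta,\lambda_2\}$, then*

$$
\mathcal R^{\rm wc}\asymp\frac{D^2}{\alpha K}+\frac{\alpha\sigma^2}m\sum_{j=1}^m\frac{\alpha\beta}{\alpha\beta+\lambda_j}+\frac{\alpha\delta^2}{\lambda_2}\cdot\frac{\alpha\beta}{\alpha\beta+\lambda_2}.\tag{6}
$$

**Discussion on the gap.** Each eigenvalue contributes at most $\alpha\sigma^2/m$ to the noise term of (6), so only heterogeneity makes a small gap costly. The usual restriction $\alpha\lesssim p/\beta$ is absent. When it does hold, the upper bound also applies, up to a constant, to the network average $\bar\theta^{(k)}$. Indeed, (A.2) bounds the mean of $\mathbb EF(\bar\theta^{(k)})-F^\star$ over $k<K$ by $2\mathcal R+\beta\mathcal C$.

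**Theorem 4.11 (Last iterate of each client).** (See Appendix C.3 for the proof.) *Let Assumption 4.1 hold with $F_i=F$ for all $i$, and let the schedule be sporadic. For a probability vector $\pi_K$, put $\Gamma_\pi=\max_{t\le K}\sum_j\mathbb E[\pi_{t,j}]\,\Gamma_{t,j}$. Then*

$$
\sum_i\pi_{K,i}\,\mathbb E\big[F(\theta_i^{(K)})-F^\star\big]\le\frac{9D^2}{\alpha K}+\alpha\sigma^2\Gamma_\pi\big(10+27\ln(1+aK)\big).
$$

Taking $\pi_K=e_i$ singles out client $i$, and always $\Gamma_\pi\le\max_{t,j}\Gamma_{t,j}$.

On quadratic losses, averaging the iterates removes the effect of the network. The next result shows that this fails for general convex losses.

**Theorem 4.12 (Lower bound for averaged models).** (See Appendix C.4 for the proof.) *Let the schedule be stationary and lazy, $d_{\min}=1$, and $\alpha\beta K\ge8$. There are a common loss and a noise satisfying Assumptions 4.1 and 4.3 such that both $\hat\theta=\frac1K\sum_{k<K}\bar\theta^{(k)}$ and $\hat\theta=\bar\theta^{(K)}$ satisfy*

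$$
\mathbb EF(\hat\theta)-F^\star\gtrsim\frac{D^2}{\alpha K}+\alpha\sigma^2\Big(\frac1m\sum_i\sqrt{G_{ii}}\Big)^2 .
$$

This matches (5) whenever the $G_{ii}$ are comparable, for example when the expected graph is vertex-transitive.

### 4.5 Analysis for Non-Convex Case

**Theorem 4.13 (Non-convex rate).** (See Appendix D for the proof.) *Let Assumption 4.2 hold, let the schedule be sporadic with $p>0$, and let $\alpha\le\min\{p,d_{\min}\}/(16\beta)$. Put*

$$
\varsigma^2=\frac{\sigma^2+2(1-d_{\min})\delta^2}{d_{\min}},\qquad \Lambda=\frac1m\sum_{j\ge2}\frac{\rho_j}{1-\rho_j}.
$$

*Then*

$$
\frac1K\sum_{k<K}\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2\le\frac{4(F(\theta^{(0)})-F^\star)}{\alpha K}+\frac{2\alpha\beta\varsigma^2}m+10\alpha^2\beta^2\varsigma^2\Lambda+\frac{80\alpha^2\beta^2\delta^2}{p^2}.
$$

**Discussion.** For a fixed matrix, $\Lambda$ is exactly the quantity of Takezawa et al. (2026). Their improvement of the noise term therefore survives random links and arbitrary changes of the eigenvectors over time.

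## 5 Evaluation on Example Networks

The comparisons in this section are analytical.

**All connected networks.** Put $\tilde\sigma^2=\sigma^2/d_{\min}$ and

$$
\varepsilon_K=\frac{\beta D^2}{d_{\min}K}+\frac{\tilde\sigma D}{\sqrt{mK}}+\min\bigg\{\frac{\tilde\sigma D}{\sqrt K},\ \Big(\frac{\beta\tilde\sigma^4D^6}{wK^3}\Big)^{1/5}\bigg\}.
$$

**Corollary 5.1 (The exponent 3/5).** (See Appendix C.5 for the proof.) *Let Assumption 4.1 hold with a common loss. There is a step size, depending only on the parameters in $\varepsilon_K$, such that on every schedule covered by Proposition 4.8(c),*

$$
\mathcal R\lesssim\varepsilon_K,\qquad\max_i\mathbb E\big[F(\theta_i^{(K)})-F^\star\big]\lesssim\varepsilon_K\ln(e+K).
$$

*Conversely, take $d_{\min}=1$ and a ring with weights $1/4$ whose links are independently active with probability $4w\le1$. For every $\alpha\le1/(2\beta)$, the worst-case error of both outputs in Theorem 4.12 is $\gtrsim\min\{\beta D^2,\varepsilon_K\}$.*

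By Jensen's inequality, the lower bound also applies to $\mathcal R$ and to the worst client's last iterate.

**Comparison with earlier rates.** Treat $\beta,\sigma,D,w,d_{\min}$ as constants. On the ring, the gap-based rate of Koloskova et al. (2020) is $(mK)^{-1/2}+(m/K)^{2/3}+m^2/K$. It beats training alone only for $K\gg m^4$, and gives linear speedup for $K\gtrsim m^7$.

Replacing $1/p$ by $\Lambda\asymp m$ turns the middle term into $(m/K^2)^{1/3}$, which still exceeds $K^{-3/5}$ for all $K<m^5$. Corollary 5.1 has no network term that grows with $m$. It gives linear speedup for $K\gtrsim m^5$ on every network it covers, and the ring shows that this threshold is tight.

**Unreliable links.** Weakening or deleting $q$ links changes $G$ by a positive semidefinite matrix of rank at most $q$ and spectral norm at most one. With $d_{\min}=1$, the right side of (5) then grows by at most $q\alpha\sigma^2/m$. The same change can make both $1/p$ and $\Lambda$ infinite.

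**Choosing link probabilities.** The matrix $L$ is linear in $(b_e)$, and matrix inversion is operator convex. So the right side of (5) is convex in $(b_e)$. For fixed $\alpha$ and $(d_i)$, one convex program gives probabilities for uncorrelated links that minimize the worst-case risk, up to a universal constant, under any convex budget.

## 6 Conclusion and Limitations

With a common minimizer, the convex risk of D-SGD is determined by how widely the network spreads noise in about $1/(\alpha\beta)$ iterations. For stationary sporadic networks this can be read from the resolvent of the expected graph, and a small spectral gap is costly only under data heterogeneity.

Our lower bounds concern constant-step D-SGD, not all decentralized algorithms. Tightness under heterogeneity is proved for the Lagrangian gap. We do not know whether the logarithm in Theorem 4.11 is needed, and we prove no lower bound matching Theorem 4.13. Finally, the schedule must not react to the models: Appendix E shows that a connected adaptive network can leave half of the noise in place.

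## A Notation

The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For $M\succeq0$, write $\langle X,Y\rangle_M=\operatorname{tr}(X^\top MY)$ and $\|X\|_M^2=\langle X,X\rangle_M$. Let $J=\mathbf 1\mathbf 1^\top/m$, $\bar\theta^{(k)}=\frac1m\sum_i\theta_i^{(k)}$ and $F^\star=\inf F$. Time indices start at zero. The symbols $\lesssim,\gtrsim,\asymp$ hide universal constants.

The $\sigma$-field $\mathcal F_k$ is generated by the *entire* schedule together with the samples and gradient indicators of iterations before $k$. All matrices in (4) are therefore $\mathcal F_0$-measurable.

A convex $\beta$-smooth function $f$ satisfies the standard inequality

$$
f(y)\ge f(x)+\langle\nabla f(x),y-x\rangle+\tfrac1{2\beta}\|\nabla f(x)-\nabla f(y)\|^2 .
$$

It implies cocoercivity, $\langle\nabla f(x)-\nabla f(y),x-y\rangle\ge\|\nabla f(x)-\nabla f(y)\|^2/\beta$. Applied to $B_i$, which has minimum $0$ at $\theta^\star$, it gives $\|\nabla B_i\|^2\le2\beta B_i$ and

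$$
\langle\nabla B_i(\theta),\theta-\theta^\star\rangle\ge B_i(\theta)+\tfrac1{2\beta}\|\nabla B_i(\theta)\|^2.\tag{A.1}
$$

Smoothness and Young's inequality then give

$$
B_i(y)\le2B_i(x)+\beta\|y-x\|^2.\tag{A.2}
$$

## B Proofs of Intermediary Results

### B.1 Proof of Lemma 4.7

By Jensen's inequality, $\sum_i\pi_{k+1,i}(P_kx)_i^2\le\sum_j\pi_{k,j}x_j^2$. That is, $P_k^\top W_{k+1}P_k\preceq W_k$. Backward induction in (4) gives $0\preceq N_k\preceq M_k\preceq W_k$.

Drop the index $k$. We have $X_{k+1}=P(X-\alpha\Delta-\alpha Z)$ with $Z=(V-I)\Delta+V\Xi$. Given $\mathcal F_k$, the rows of $Z$ are independent and centered, and row $i$ has second moment at most $\|\Delta_i\|^2/d_{\min}+\sigma^2/d_i$. Since $N_{ii}\le W_{ii}$,

$$
\mathbb E\big[\|X_{k+1}\|^2_{M_{k+1}}\mid\mathcal F_k\big]\le\|X-\alpha\Delta\|_N^2+\frac{\alpha^2}{d_{\min}}\|\Delta\|_W^2+\alpha^2\sigma^2\sum_i\frac{N_{ii}}{d_i}.
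$$

Because $M-N=a(W-N)$,

$$
\|X-\alpha\Delta\|_N^2=\|X\|_M^2-a\|X\|_{W-N}^2-2\alpha\langle\Delta,X\rangle_W+2\alpha\langle\Delta,X\rangle_{W-N}+\alpha^2\|\Delta\|_N^2.
$$

Young's inequality gives $2\alpha\langle\Delta,X\rangle_{W-N}\le a\|X\|_{W-N}^2+\frac{\alpha^2}a\|\Delta\|_{W-N}^2$. As $a\le1$, the terms quadratic in $\Delta$ total at most

$$
\Big(\frac{\alpha^2}a+\frac{\alpha^2}{d_{\min}}\Big)\|\Delta\|_W^2\le\frac\alpha\beta\|\Delta\|_W^2.\qquad\blacksquare
$$

For later use, unrolling (4) gives

$$
N_k=a\sum_{t=k+1}^{K-1}(1-a)^{t-k-1}\Phi_{t,k}^\top W_t\Phi_{t,k}+(1-a)^{K-k-1}\Phi_{K,k}^\top M_K\Phi_{K,k}.\tag{B.1}
$$

### B.2 Proof of Proposition 4.8

**Part (a).** Let $X\succeq0$ and $x_1\ge\dots\ge x_m\ge0$. Say that $x$ *dominates* $X$ if $\operatorname{tr}(\Pi X)\le\sum_{j\le r}x_j$ for every $r$ and every orthogonal projection $\Pi$ of rank $r$.

Let $P$ be random and symmetric, and let $\varrho_1\ge\dots\ge\varrho_m$ be the eigenvalues of $\mathbb EP^2$. We claim that if $x$ dominates $X$, then $(\varrho_jx_j)_j$ dominates $\mathbb E[PXP]$.

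For projections $\Pi,\Pi'$ of ranks $r,s$, the number $\operatorname{tr}(\Pi P\Pi'P)$ is at most both $\operatorname{tr}(\Pi P^2)$ and $\operatorname{tr}(\Pi'P^2)$. By Ky Fan's maximum principle, its mean is at most $\sum_{j\le\min(r,s)}\varrho_j$.

Write $X=\sum_s(\xi_s-\xi_{s+1})\Pi_s$, where $\xi_1\ge\dots\ge\xi_m$ are the eigenvalues of $X$, $\xi_{m+1}=0$, and $\Pi_s$ projects onto the top $s$ eigenvectors. Then

$$
\operatorname{tr}(\Pi\,\mathbb E[PXP])\le\sum_s(\xi_s-\xi_{s+1})\sum_{j\le\min(r,s)}\varrho_j=\sum_{j\le r}\varrho_j\xi_j\le\sum_{j\le r}\varrho_jx_j .
$$

The last step is summation by parts, since the partial sums of $\xi$ are at most those of $x$. This proves the claim. Start from $X=I$, apply the claim to $P_k,\dots,P_{t-1}$ in turn, and take $r=m$. This gives the first inequality of part (a).

By the AM–GM inequality, $\prod_{s=k}^{k+\ell-1}\rho_{s,j}\le\frac1\ell\sum_{s=k}^{k+\ell-1}\rho_{s,j}^\ell$. Each $s$ lies in at most $\ell$ windows of length $\ell$. Hence

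$$
mKd_{\min}\Gamma\le\sum_{s<K}\sum_j\sum_{\ell\ge1}a(1-a)^{\ell-1}\rho_{s,j}^\ell=\sum_{s<K}\sum_j\varphi(\rho_{s,j}).
$$

**Part (b), Step 1: Lower bound.** Let $R=I-L$. Its entries are nonnegative and $R_{ii}\ge1/2$, so $(R^{2\ell})_{ii}\ge\frac14(R^{2\ell-2})_{ii}$.

For an eigenvalue $\lambda\in[0,1]$ of $L$, put $q=(1-a)(1-\lambda)^2$. Then $1-q\le a+2\lambda$, and $1-q^n\ge1/2$ for integers $n\ge1/a$. Summing the geometric series in each eigenspace gives

$$
a\sum_{\ell=1}^n(1-a)^{\ell-1}(R^{2\ell})_{ii}\ge\frac{G_{ii}}8\qquad(n\ge1/a).\tag{B.2}
$$

By Jensen's inequality, $\mathbb E\|\Phi_{k+\ell,k}e_i\|^2\ge(R^{2\ell})_{ii}$. Take $n=\lfloor K/2\rfloor$, which is at least $1/a$ because $K\ge4/a$. Each lag $\ell\le n$ occurs in $\Gamma$ for $K-\ell\ge K/2$ pairs $(k,t)$. Thus $\Gamma\ge\gamma/16$.

**Step 2: Equal probabilities.** Here part (a) suffices, since $\varphi(\rho_j)\le a/(a+\lambda_j)\le2a/(a+2\lambda_j)$. It gives $\Gamma\le2\gamma$.

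**Step 3: Uncorrelated links.** The map $\mathcal T(X)=\mathbb E[P_kXP_k]$ preserves the positive semidefinite order. We have $b_er_eu_eu_e^\top\preceq L\preceq\frac a2G^{-1}$, and therefore

$$
b_er_e\,u_e^\top Gu_e\le a/2 .
$$

Also $\sum_er_eu_eu_e^\top\preceq I$, because the weighted degrees are at most $1/2$. Identity (3) now gives

$$
\mathcal T(G)\preceq RGR+\frac a2\sum_e(1-b_e)r_eu_eu_e^\top\preceq RGR+\frac a2(I-L).
$$

It follows that

$$
4G-(1-a)\mathcal T(4G)-aI\succeq4G-4(1-a)RGR-2a(I-L)-aI.
$$

The right side is a function of $L$. At an eigenvalue $\lambda$ it equals

$$
\frac a{a+2\lambda}\Big[2\lambda(1-a)+a(1-2\lambda)^2\Big]\ge0 .
$$

So $4G\succeq aI+(1-a)\mathcal T(4G)$. Iterating this inequality gives

$$
a\sum_{\ell\ge0}(1-a)^\ell\mathcal T^\ell(I)\preceq4G.
$$

Finally, $\mathbb E[\Phi_{k+\ell,k}^\top\Phi_{k+\ell,k}]=\mathcal T^\ell(I)\preceq\mathcal T^{\ell-1}(I)$, since $\mathcal T(I)\preceq I$. Taking diagonal entries and weighting them by $1/d_i$ yields $\Gamma\le4\gamma$.

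**Part (c).** Let $y\ne0$ satisfy $y\perp\mathbf 1$ and $\|y\|_1\le2$, and put $h=\|y\|_\infty\ge\|y\|^2/2$. After a sign change, some $y_i$ equals $h$. Follow a simple path of links with mean weight at least $w$ from $i$ toward a vertex where $y\le0$, and stop at the first vertex where $y\le h/2$. All earlier vertices have $y>h/2$, so at most $4/h$ links are traversed. By Cauchy–Schwarz,

$$
y^\top L_ky\ge w\frac{(h/2)^2}{4/h}\ge\frac w{128}\|y\|^6 .
$$

Fix $t,j$, and let $y_\ell=\Phi_{t,t-\ell}^\top e_j-\mathbf 1/m$. Then $y_\ell\perp\mathbf 1$, $\|y_\ell\|_1\le2$, and $y_\ell=P_{t-\ell}y_{\ell-1}$ with $P_{t-\ell}$ independent of $y_{\ell-1}$.

Put $z_\ell=\mathbb E\|y_\ell\|^2\le1$. From $\mathbb EP_k^2\preceq I-L_k$ and Jensen's inequality, $z_\ell\le z_{\ell-1}-wz_{\ell-1}^3/128$. Hence $z_\ell^{-2}\ge z_{\ell-1}^{-2}+w/64$ whenever $z_\ell>0$, and so $z_\ell\le8/\sqrt{w\ell}$.

Row $j$ of $\Phi_{t,t-\ell}$ has mean squared norm $1/m+z_\ell\le1$. Splitting the sum at $\ell=1/a$ gives $a\sum_{\ell\ge1}(1-a)^{\ell-1}\ell^{-1/2}\le3\sqrt a$, and the claim follows. $\blacksquare$

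## C Proofs of Main Results

### C.1 Proof of Theorem 4.9

**Step 1: Upper bound.** Apply Lemma 4.7 with $\pi_K=\mathbf 1$, $M_K=0$, $U_k=\mathbf 1\theta^{\star\top}$ and $H_k=0$. Since $\delta=0$, we have $\nabla F_i=\nabla B_i$. By (A.1), the two terms involving $\Delta_k$ total at most $-2\alpha\sum_iB_i(\theta_i^{(k)})$.

By (4), $M_0\mathbf 1=(1-(1-a)^K)\mathbf 1$. By (B.1), the noise terms sum to $\alpha^2\sigma^2mK\Gamma$. Telescoping gives

$$
2\alpha mK\,\mathcal R\le mD^2\min\{1,aK\}+\alpha^2\sigma^2mK\Gamma,
$$

which is $\mathcal R\le\mathcal B$.

**Step 2: Lower bound.** Let $\mu=\min\{\beta,1/(2\alpha K)\}$ and $F_i(x,y)=\frac\beta2x^2+\frac\mu2y^2$. Start at $(0,D)$, and put independent $N(0,\sigma^2)$ noises $\xi_i^{(k)}$ in the first coordinate. The vector of first coordinates is

$$
x_t=-\alpha\sum_{k<t}\sum_iA_{t,k}e_i\frac{v_i^{(k)}}{d_i^{(k)}}\xi_i^{(k)},\qquad
A_{t,k}=P_{t-1}(I-\alpha\beta V_{t-1})\cdots P_{k+1}(I-\alpha\beta V_{k+1})P_k .
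$$

The summands are orthogonal in $L^2$, and $A_{t,k}$ is independent of $V_k$. Given the schedule, $A_{t,k}$ has mean $(1-\alpha\beta)^{t-k-1}\Phi_{t,k}$. Jensen's inequality and $(1-\alpha\beta)^2\ge1-a$ give

$$
\mathbb E\|x_t\|^2\ge\frac{\alpha^2\sigma^2}a\sum_j\Gamma_{t,j}.
$$

So the first coordinate contributes at least $\alpha\sigma^2\Gamma/4$ to $\mathcal R$.

Each client's second coordinate has mean $(1-\alpha\mu)^kD$. It contributes at least $\frac{\mu D^2}{2K}\sum_{k<K}(1-2\alpha\mu k)\ge\mu D^2/4$. The two contributions total at least $\mathcal B/4$. $\blacksquare$

### C.2 Proof of Theorem 4.10

**Step 1: One iteration.** Take $\pi_K=\mathbf 1$ and $M_K=0$. Let $S$ have rows $\nabla F_i(\theta^\star)$, so that $JS=0$ and $\|S\|^2\le m\delta^2$. Put $X_k=\Theta_k-\mathbf 1\theta^{\star\top}$ and $\Delta_k=\nabla_k-S$. Dropping the index $k$,

$$
\mathbb E\big[\|X_{k+1}\|_{M_{k+1}}^2\mid\mathcal F_k\big]\le\|X-\alpha\Delta-\alpha S\|_N^2+\alpha^2\sigma^2\operatorname{tr}N .
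$$

Expand as in Appendix B.1, and use

$$
2\alpha\langle\Delta,X\rangle_{I-N}\le\frac a2\|X\|_{I-N}^2+\frac\alpha\beta\|\Delta\|_{I-N}^2,\qquad
\alpha^2\|\Delta+S\|_N^2\le\frac\alpha\beta\|\Delta\|_N^2+2\alpha^2\|S\|_N^2 .
$$

Together with (A.1), these give

$$
\|X-\alpha\Delta-\alpha S\|_N^2\le\|X\|_M^2-2\alpha\sum_iB_i(\theta_i^{(k)})+\Psi,
$$

$$
\Psi=2\alpha^2\|S\|_N^2-2\alpha\langle S,X\rangle_N-\frac a2\|X\|_{I-N}^2 .
$$

**Step 2: Bounding $\Psi$.** The matrix $N_k$ depends only on $P_k,P_{k+1},\dots$, so it is independent of $X_k$. Since $\Psi$ is affine in $N_k$, we may replace $N_k$ by its mean when computing $\mathbb E\Psi$.

By (B.1), this mean commutes with $J$, and its spectral norm on $\mathbf 1^\perp$ is at most $\varphi(\rho_2)\le\nu:=a/(a+p)$. Put $y=\|(I-J)X\|$. Using Young's inequality and $\nu/(a(1-\nu))=1/p$,

$$
\begin{aligned}
\mathbb E\Psi&\le\mathbb E\Big[2\alpha^2\nu m\delta^2+2\alpha\nu\sqrt m\,\delta y-\frac a2(1-\nu)y^2\Big]\\
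&\le\frac{6\alpha^2\nu m\delta^2}p-\frac a4(1-\nu)\,\mathbb Ey^2 .
\end{aligned}
$$

Telescope as in Appendix C.1 and divide by $2\alpha mK$. This proves the first claim. The upper bound in (6) follows from $p\ge\lambda_2$ and Proposition 4.8(b).

**Step 3: Lower bound.** Write $\lambda=\lambda_2$. Laziness and $m\ge3$ give $\lambda\le\operatorname{tr}L/(m-1)\le3/4$. Choose $g\perp\mathbf 1$ with $Lg=\lambda g$ and $\|g\|^2=m\delta^2$.

Add to the instance of Appendix C.1 a noiseless third coordinate, started at $0$, with losses $\frac{\mu'}2z^2+g_iz$ and $\mu'=\min\{\beta,\lambda/\alpha\}$. The vector of third coordinates satisfies $\mathbb Ez_{k+1}=(I-L)((1-\alpha\mu')\mathbb Ez_k-\alpha g)$. Hence

$$
\mathbb Ez_k=-\alpha(1-\lambda)\frac{1-q^k}{1-q}\,g,\qquad q=(1-\lambda)(1-\alpha\mu').
$$

We have $1-q\le2\lambda$, and $1-q^k\ge1/2$ for $k\ge K/2\ge1/\lambda$. So $\mathbb E\|z_k\|^2\ge m\alpha^2\delta^2/(16\lambda)^2$ for at least a third of the iterations.

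This coordinate therefore contributes $\gtrsim\mu'\alpha^2\delta^2/\lambda^2$. Since $\mu'\ge\beta\lambda/(\lambda+\alpha\beta)$, this gives the third term of (6). The other two coordinates give the first two terms, by Appendix C.1 and Proposition 4.8(b). $\blacksquare$

### C.3 Proof of Theorem 4.11

**Step 1: Setting up.** For a matrix $Y$ with rows $y_j$, let $\mathbf F_k(Y)=\sum_j\pi_{k,j}(F(y_j)-F^\star)$. Each $\pi_k$ is a probability vector, and Jensen's inequality gives

$$
\mathbf F_{k+1}(P_kY)\le\mathbf F_k(Y).\tag{C.1}
$$

Put $f_k=\mathbb E\mathbf F_k(\Theta_k)$ and $\omega=\alpha\sigma^2\Gamma_\pi$. We must bound $f_K$.

The weights $\pi_t$ depend only on $P_t,\dots,P_{K-1}$, so they are independent of $\Phi_{t,k}$. Fix $s<K$, write $\tau=K-s$, and take $M_K=W_K$. Summing (B.1) first over $k$ and then over $t$ shows that the noise terms of Lemma 4.7, over $s\le k<K$, total at most

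$$
n_s:=\alpha\omega(\tau+1/a).
$$

With $M_K=0$ and $s=0$ they total at most $\alpha\omega K$. Comparing with $\theta^\star$ as in Appendix C.1 therefore gives

$$
\frac1K\sum_{k<K}f_k\le\frac{D^2}{2\alpha K}+\frac\omega2.\tag{C.2}
$$

From now on $M_K=W_K$.

**Step 2: Comparison with a noiseless run.** Let $U_s=\Theta_s$, and let the rows of $H_k$ be the gradients of $F$ at the rows of $U_k$. Lemma 4.7 and cocoercivity give

$$
\mathbb E\|\Theta_K-U_K\|_{W_K}^2+\frac\alpha\beta\sum_{k=s}^{K-1}\mathbb E\|\nabla_k-H_k\|_{W_k}^2\le n_s .
$$

Each local step size $\alpha v_i^{(k)}/d_i^{(k)}$ is at most $1/\beta$ and has conditional mean $\alpha$. The descent lemma and (C.1) give

$$
\mathbb E\mathbf F_K(U_K)+\frac\alpha2\sum_{k=s}^{K-1}\mathbb E\|H_k\|_{W_k}^2\le f_s .
$$

These two inequalities have two consequences. First,

$$
\frac\alpha\beta\sum_{k=s}^{K-1}\mathbb E\|\nabla_k\|_{W_k}^2\le2n_s+\frac{4f_s}\beta.\tag{C.3}
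$$

Second, (A.2) gives $f_K\le2f_s+\beta n_s$, so

$$
f_K\le2f_s+\omega\qquad\text{if }\tau\le1/a.\tag{C.4}
$$

If $K\le1/a$, take $s=0$ in (C.4). Since $2f_0\le\beta D^2\le D^2/(2\alpha K)$, the theorem follows. Assume from now on that $K>1/a$.

**Step 3: Comparison with mixing alone.** Now let $U_s=\Theta_s$ and $H_k=0$. By convexity and (C.1),

$$
\langle\nabla_k,\Theta_k-U_k\rangle_{W_k}\ge\mathbf F_k(\Theta_k)-\mathbf F_s(\Theta_s).
$$

Put $Q_\tau=\sum_{k=K-\tau}^{K-1}f_k$. Lemma 4.7 and (C.3) give $2\alpha(Q_\tau-\tau f_s)\le3n_s+4f_s/\beta$. Hence

$$
A_\tau:=\frac{Q_\tau}{\tau+4/a}\le f_{K-\tau}+\frac{3\omega}2 .
$$

**Step 4: Shrinking the suffix.** Since $Q_{\tau-1}=Q_\tau-f_{K-\tau}$, the last inequality gives

$$
A_{\tau-1}\le A_\tau+\frac{3\omega/2}{\tau-1+4/a}.
$$

Let $\tau_0=\lfloor1/a\rfloor\ge1/(2a)$. Summing from $\tau_0+1$ to $K$ and using (C.2),

$$
A_{\tau_0}\le\frac{D^2}{2\alpha K}+\frac\omega2+\frac{3\omega}2\ln(1+aK).
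$$

Some $s\in[K-\tau_0,K-1]$ has $f_s\le Q_{\tau_0}/\tau_0\le9A_{\tau_0}$. For this $s$, (C.4) gives $f_K\le18A_{\tau_0}+\omega$, which is the claim. $\blacksquare$

### C.4 Proof of Theorem 4.12

**Step 1: The instance.** Let $F(x,y)=f(x)+\frac\mu2y^2$ with $\mu=1/(2\alpha K)$, where

$$
f(0)=0,\qquad f'(x)=\frac{3\beta}4x+\frac\beta4|x|.
$$

This loss is convex and $\beta$-smooth, and $f(x)\ge\beta x^2/4$. Start at $(0,D)$. The noise is $(-\sigma z_i^{(k)},0)$, with independent standard Gaussians $z_i^{(k)}$.

The second coordinate equals $(1-\alpha\mu)^kD\ge D/2$ for $k\le K$. It contributes at least $D^2/(16\alpha K)$ to the error of either output.

**Step 2: The clients fluctuate.** Fix $i,k$ and condition on the schedule. The map $x\mapsto x-\alpha f'(x)$ has slope at least $1-\alpha\beta>0$, and the mixing matrices are nonnegative. By induction, adding a nonnegative array $\zeta$ to $z$ increases $x_i^{(k)}$ by at least $\sigma\langle c,\zeta\rangle$, where

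$$
c_{s,j}=\alpha(1-\alpha\beta)^{k-s-1}(\Phi_{k,s})_{ij}\ge0,\qquad s<k.
$$

Write $z=Zc/\|c\|+z_\perp$, where $Z$ is a standard Gaussian independent of $z_\perp$. For fixed $z_\perp$, we have $x_i^{(k)}=\psi(Z)$ for a function $\psi$ with slope at least $\sigma\|c\|$. Therefore

$$
\mathbb E|\psi(Z)|\ge\tfrac12\mathbb E|\psi(Z)-\psi(-Z)|\ge\sqrt{2/\pi}\,\sigma\|c\| .
$$

Now average over the schedule and use $\mathbb E\|c\|\ge\|\mathbb Ec\|$. For $k\ge k_0:=\lceil1/a\rceil$, (B.2) and $(1-\alpha\beta)^2\ge1-a$ give $\|\mathbb Ec\|^2\ge\alpha G_{ii}/(16\beta)$. Thus, for $k\ge k_0$,

$$
\frac1m\sum_i\mathbb E|x_i^{(k)}|\ge\chi:=\frac\sigma6\sqrt{\frac\alpha\beta}\cdot\frac1m\sum_i\sqrt{G_{ii}}.
$$

**Step 3: Fluctuations create a bias.** Put $h_k=-\frac1m\sum_i\mathbb Ex_i^{(k)}$. Mixing preserves the network average, so

$$
h_{k+1}=\Big(1-\frac{3\alpha\beta}4\Big)h_k+\frac{\alpha\beta}{4m}\sum_i\mathbb E|x_i^{(k)}|,\qquad h_0=0.
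$$

Hence $h_k\ge0$ for all $k$, and $h_k\ge\frac\chi3\big(1-(1-3\alpha\beta/4)^{k-k_0}\big)$ for $k\ge k_0$. Since $\alpha\beta K\ge8$, we have $k_0\le K/8$, and so $h_k\ge\chi/4$ for $k\ge K/2$.

The first coordinate of either output thus has mean at most $-\chi/12$. By Jensen's inequality, it contributes at least $\beta\chi^2/576$. $\blacksquare$

### C.5 Proof of Corollary 5.1

**Upper bounds.** By Proposition 4.8(c), the bounds of Theorems 4.9 and 4.11 are, apart from the logarithm in the latter, of order at most

$$
\frac{D^2}{\alpha K}+\frac{\alpha\tilde\sigma^2}m+\alpha\tilde\sigma^2\min\Big\{1,\sqrt{\frac{\alpha\beta}w}\Big\}.\tag{C.5}
$$

Choose

$$
\alpha=\min\bigg\{\frac{d_{\min}}{2\beta},\ \frac{D\sqrt m}{\tilde\sigma\sqrt K},\ \max\Big\{\frac D{\tilde\sigma\sqrt K},\Big(\frac{wD^4}{\beta\tilde\sigma^4K^2}\Big)^{1/5}\Big\}\bigg\}.
$$

Each term of (C.5) is then at most $D^2/(\alpha K)\le2\varepsilon_K$.

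**Lower bound.** If $\alpha\beta K<8$, the noiseless loss $\beta y^2/32$ started at $D$ leaves an error of at least $\beta D^2/128$. So suppose $\alpha\beta K\ge8$.

The expected ring has eigenvalues $4w\sin^2(\pi j/m)\le w(2\pi j/m)^2$ for $0\le j<m$. Each eigenvalue that is at most $\alpha\beta$ adds at least $1/2$ to $\operatorname{tr}G$. By symmetry,

$$
G_{ii}=\frac{\operatorname{tr}G}m\gtrsim\frac1m+\min\Big\{1,\sqrt{\frac{\alpha\beta}w}\Big\}.
$$

Theorem 4.12 then bounds the error from below by a constant times (C.5). For every $\alpha\le1/(2\beta)$, the weighted AM–GM inequality shows that (C.5) is $\gtrsim\varepsilon_K$. $\blacksquare$

## D Proof for the Non-Convex Analysis

We prove Theorem 4.13. Put $g_k=\mathbb E\|\nabla F(\bar\theta^{(k)})\|^2$ and $c_k=\frac1m\mathbb E\|(I-J)\Theta_k\|^2$. Let $g$ and $c$ be their averages over $k<K$.

**Step 1: The noise.** Let $Z_k=V_k(\nabla_k+\Xi_k)-\nabla_k$. Given $\mathcal F_k$, its rows are independent and centered. Row $i$ has conditional second moment at most

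$$
\frac{\sigma^2+(1-d_{\min})\|\nabla F_i(\theta_i^{(k)})\|^2}{d_{\min}}\le\varsigma^2+\frac4{d_{\min}}\Big(\|\nabla F(\bar\theta^{(k)})\|^2+\beta^2\|\theta_i^{(k)}-\bar\theta^{(k)}\|^2\Big).
$$

**Step 2: Consensus error.** Let $Y_t=\nabla_t-\mathbf 1\nabla F(\bar\theta^{(t)})^\top$, so that $\mathbb E\|Y_t\|^2\le2m(\delta^2+\beta^2c_t)$. Unrolling (1),

$$
(I-J)\Theta_k=-\alpha\sum_{t<k}(\Phi_{k,t}-J)Z_t-\alpha\sum_{t<k}(\Phi_{k,t}-J)Y_t .
$$

The matrix $\Phi_{k,t}$ is independent of $(Z_t,Y_t)$. For fixed $x$ we have $\mathbb E\|(\Phi_{k,t}-J)x\|^2\le\rho_2^{k-t}\|x\|^2$. By Proposition 4.8(a),

$$
\mathbb E\|\Phi_{k,t}-J\|^2=\mathbb E\|\Phi_{k,t}\|^2-1\le\sum_{j\ge2}\rho_j^{k-t}.
$$

In the first sum, contributions from different times or clients are orthogonal in $L^2$. Its second moment is therefore at most

$$
m\varsigma^2\Lambda+\frac{4m}{d_{\min}}\sum_{t<k}\rho_2^{k-t}(g_t+\beta^2c_t).
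$$

For the second sum, use the Minkowski and Cauchy–Schwarz inequalities with $\sum_{\ell\ge1}\rho_2^{\ell/2}\le2/p$. Its second moment is at most $\frac2p\sum_{t<k}\rho_2^{(k-t)/2}\,\mathbb E\|Y_t\|^2$. Averaging over $k$,

$$
c\le2\alpha^2\Big[\varsigma^2\Lambda+\frac4{p\,d_{\min}}(g+\beta^2c)+\frac8{p^2}(\delta^2+\beta^2c)\Big].
$$

By the step-size condition, the coefficient of $c$ on the right is at most $3/32$. Rearranging,

$$
\beta^2c\le4\alpha^2\beta^2\varsigma^2\Lambda+\frac{32\alpha^2\beta^2\delta^2}{p^2}+\frac g{16}.\tag{D.1}
$$

**Step 3: Descent of the average.** The network average moves by $-\alpha$ times the mean row of $\nabla_k+Z_k$. The mean row of $\nabla_k$ is within mean squared distance $\beta^2c_k$ of $\nabla F(\bar\theta^{(k)})$. By smoothness, $\alpha\beta\le1$ and Step 1,

$$
\mathbb EF(\bar\theta^{(k+1)})\le\mathbb EF(\bar\theta^{(k)})-\frac\alpha2g_k+\frac\alpha2\beta^2c_k+\frac{\alpha^2\beta}{2m}\Big(\varsigma^2+\frac4{d_{\min}}(g_k+\beta^2c_k)\Big).
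$$

Sum over $k$ and use $4\alpha\beta/d_{\min}\le1/4$. This gives

$$
\frac34g\le\frac{2(F(\theta^{(0)})-F^\star)}{\alpha K}+\frac{\alpha\beta\varsigma^2}m+\frac54\beta^2c .
$$

Substituting (D.1) and using $\frac34-\frac5{64}\ge\frac12$ proves the theorem. $\blacksquare$

## E Remark on Adaptive Schedules

Assumption 4.3(d) cannot be dropped. Take $F_i(x)=\beta x^2/2$, $d_{\min}=1$, noise $\pm\sigma$, and initial point $0$. All values then stay in $[-\sigma/\beta,\sigma/\beta]$.

After each gradient step, sort the clients by their values $y_i$ and join them in that order by a path with weights $1/4$. Every mixing matrix $P=I-L$ is then symmetric, lazy and connected. The differences along the path are nonnegative and sum to at most $2\sigma/\beta$, so $y^\top Ly\le\sigma^2/\beta^2$. Since $\|Py\|^2\ge\|y\|^2-2y^\top Ly$,

$$
\mathbb E\|x_{k+1}\|^2\ge(1-\alpha\beta)^2\,\mathbb E\|x_k\|^2+m\alpha^2\sigma^2-\frac{2\sigma^2}{\beta^2}.
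$$

For $m\ge4/(\alpha\beta)^2$, the risk is therefore at least half that of clients who never communicate.
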